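\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{microtype}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The optimal convergence rate of descent methods characterizes nonnegative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth and strongly convex functions on $\R^n$ with condition number $\kappa$, one step of steepest descent reduces the error in function value by the optimal factor $(\kappa-1)^2/(\kappa+1)^2$. It is shown that a Riemannian manifold admits this estimate, on all sublevel sets without conjugate points, if and only if its sectional curvature is nonnegative. In that case the exact worst-case factor is determined for every descent step, which gives optimal rates for inexact gradient, variable metric, and gradient related methods. The Hessian is only restricted on the sublevel set, so the estimates are new even in Euclidean space. For every $\kappa>1$, a problem on a negatively curved surface is constructed on which exact line search stays above the Euclidean factor for arbitrarily many steps and falls exponentially behind a fixed step size.
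\end{abstract}

\section{Introduction}

Let $M$ be a smooth Riemannian manifold of dimension $n \ge 2$, not necessarily complete, and fix constants $0<\mu<L$. We consider a $C^2$ function $f$ on an open set $U \subseteq M$ and a sublevel set $S=\{x \in U : f(x) \le f_0\}$. The pair $(f,S)$ is called \emph{admissible} if $S$ is nonempty, compact, and connected, and
\[
 \mu I \preceq \nabla^2 f(x) \preceq L I \quad \text{for all } x \in S.
\]
Here $\nabla f$ and $\nabla^2 f$ are the Riemannian gradient and Hessian. Nothing is assumed outside $S$. Such a function has a unique minimizer $x^*$ (Lemma~\ref{lem: flow}), and we write
\[
 F(x)=f(x)-f(x^*)
\]
for the error in function value. The gradient method moves along geodesics according to
\begin{equation}\label{eq: GD}
 x^+=\exp_x(-h\nabla f(x)).
\end{equation}
By \emph{exact line search} we mean that $h$ is the first local minimizer of $f$ along the geodesic. It minimizes $f$ on the whole initial part of the geodesic that lies in $S$.

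Suppose for the moment that $M=\R^n$ and that the Hessian bounds hold everywhere. Then both exact line search and the fixed step size $h=2/(L+\mu)$ satisfy
\begin{equation}\label{eq: optimal}
 F(x^+) \le \rho^2 F(x), \qquad \rho=\frac{\kappa-1}{\kappa+1}, \quad \kappa=\frac{L}{\mu}.
\end{equation}
For quadratic functions this is the classical estimate of Kantorovich, and it is attained. For general functions it is due to de Klerk, Glineur, and Taylor~\cite{deKlerk2017} in the case of exact line search, and to Taylor, Hendrickx, and Glineur~\cite{Taylor2018} in the case of fixed step sizes. Uschmajew and Vandereycken~\cite{UV2022} stressed that~\eqref{eq: optimal} is an intrinsic statement, since the metric appears in it only through $\mu$ and $L$. By changing the inner product, they deduced rates for variable metric, gradient related, and inexact gradient methods.

This raises the question of which geometry is actually needed for~\eqref{eq: optimal}. The proofs in~\cite{deKlerk2017,Taylor2018} do not tell, because they combine interpolation inequalities for functions defined on a whole vector space. It was pointed out in~\cite[Section~5.1]{deKlerk2020} that the argument for function values does not readily extend even to open convex subsets of $\R^n$. Drori~\cite{Drori2020} then showed that the interpolation inequalities can indeed fail on such sets, and that the functions need not have an extension with the same constants.

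On manifolds, $\rho^2$ has been known as an \emph{asymptotic} rate since the work of Luenberger~\cite{Luenberger1972}. The standard nonasymptotic factor is $1-1/\kappa$, compared with $\rho^2 \approx 1-4/\kappa$; see~\cite{Udriste1994}, \cite[Theorem~11.29]{Boumal2023}, and the overview in~\cite{MartinezRubio2024}. Lower curvature bounds are a familiar tool for controlling the distance to $x^*$~\cite{ZhangSra2016,Bento2017}, but the resulting estimates do not give~\eqref{eq: optimal}. We also mention that in Hilbert spaces the factor $(1-h\mu)^2$ has recently been derived for $h \le 1/L$ from smoothness and a Polyak--\L ojasiewicz inequality alone~\cite{PL2026}. This range does not contain the optimal step size.

Our main result answers the question. We say that $S$ \emph{has no conjugate points} if no geodesic segment in $S$ contains a pair of conjugate points.

\begin{theorem}\label{thm: main}
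For any $0<\mu<L$, the following statements are equivalent.
\begin{enumerate}
\item[\rm (a)] The sectional curvature of $M$ is nonnegative.
\item[\rm (b)] For every admissible pair $(f,S)$ such that $S$ has no conjugate points, and every $x\in S$, the step~\eqref{eq: GD} with $h=2/(L+\mu)$ satisfies~\eqref{eq: optimal}.
\item[\rm (c)] The same holds with exact line search.
\end{enumerate}
\end{theorem}

For Euclidean domains, spheres, Grassmann manifolds, and several other matrix manifolds, the restriction on conjugate points can be dropped (Remark~\ref{rem: examples}). Clearly (b) implies (c). That (a) implies (b) is shown in Section~\ref{sec: GD} by a short argument that uses no interpolation inequalities. In Sections~\ref{sec: inexact} and~\ref{sec: general} we extend it to the inexact gradient, variable metric, and gradient related methods of~\cite{UV2022}, and determine the exact worst-case factor of every descent step. A change of the metric is of no use here, since it would change the geodesics, and we use a maximum principle instead. Section~\ref{sec: negative} shows that (c) implies (a), and that in negative curvature the loss can accumulate over arbitrarily many steps.

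Two of our tools have precedents in other settings. Integrating a pointwise inequality along a gradient flow is a standard device for functional inequalities; see, e.g.,~\cite{OttoVillani2000}. Knyazev and Neymeyr~\cite{KnyazevNeymeyr2009} used a gradient flow, together with optimality conditions for the worst point in a ball of possible iterates, to analyze preconditioned eigensolvers.

Throughout we abbreviate
\[
 m=\frac{L+\mu}{2}, \qquad \delta=\frac{L-\mu}{2},
\]
so that a self-adjoint operator $H$ has its spectrum in $[\mu,L]$ if and only if $\|H-mI\|\le\delta$.

\section{Gradient method}\label{sec: GD}

In Sections~\ref{sec: GD} to~\ref{sec: general}, $(f,S)$ is an admissible pair. We begin with a standard fact on the gradient flow.

\begin{lemma}\label{lem: flow}
The function $f$ has exactly one critical point $x^*$ in $S$, and it is the minimizer. For $x\in S$, the solution of $y'=-\nabla f(y)$, $y(0)=x$, stays in $S$, converges to $x^*$, and satisfies $\|\nabla f(y(t))\| \le e^{-\mu t}\|\nabla f(x)\|$.
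\end{lemma}

\begin{proof}
Since $f$ decreases along the flow and $S$ is compact, the solution exists for all $t\ge0$ and stays in $S$. The gradient bound follows from $\frac{d}{dt}\|\nabla f\|^2=-2\ip{\nabla f}{\nabla^2f\,\nabla f}$. Every flow line thus has finite length and converges to a critical point. All critical points in $S$ are nondegenerate local minima, so their basins of attraction partition $S$ into relatively open sets. As $S$ is connected, there is only one.
\end{proof}

The next lemma collects what we need about a single step $x^+=\exp_x(-p)$. Superscripts $\parallel$ and $\perp$ denote the components of a vector in $T_xM$ parallel and orthogonal to $p$.

\begin{lemma}\label{lem: step}
Let $x\in S$, $g=\nabla f(x)$, and let $p\in T_xM$ satisfy
\begin{equation}\label{eq: descent}
 L\|p\|^2<2\ip{g}{p}.
\end{equation}
Then the geodesic $\gamma(t)=\exp_x(-tp)$ is defined and lies in $S$ for $0\le t\le1$. Put $x^+=\gamma(1)$, let $\bar g\in T_xM$ be the parallel transport of $\nabla f(x^+)$ along $\gamma$, and let
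\[
 z=\bigl(\D\exp_x(-p)\bigr)^*\,\nabla f(x^+)\in T_xM .
\]
\begin{enumerate}
\item[\rm (i)] We have $\bar g=g-\bar Hp$ for a self-adjoint $\bar H$ with spectrum in $[\mu,L]$.
\item[\rm (ii)] We have $z^\parallel=\bar g^\parallel$ and $\|z^\perp\|\le\|\D\exp_x(-p)\|\,\|\bar g^\perp\|$.
\item[\rm (iii)] Let $x(s)$ be a $C^1$ curve with $x(0)=x$ such that $x'(0)$ is a multiple of $p$. Let $p(s)$ be a $C^1$ vector field along it with $p(0)=p$ and covariant derivative $p'(0)$. Then
\[
 \frac{d}{ds}f\bigl(\exp_{x(s)}(-p(s))\bigr)\Big|_{s=0}=\ip{z}{x'(0)-p'(0)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\ip gp>0$, the geodesic initially lies in $S$. As long as it does so and $0<t\le1$, Taylor's formula gives $f(\gamma(t))\le f(x)-t\ip gp+\frac L2t^2\|p\|^2<f(x)$. By this strict inequality and the compactness of $S$, it can be continued within $S$ up to $t=1$.

Statement~(i) holds with $\bar H=\int_0^1P_t^{-1}\nabla^2f(\gamma(t))P_t\,dt$, where $P_t$ is the parallel transport from $x$ to $\gamma(t)$. By the Gauss lemma, the operator $C=P_1^{-1}\D\exp_x(-p)$ fixes $p$ and maps the orthogonal complement of $p$ into itself. The same is then true of $C^*$, and~(ii) follows from $z=C^*\bar g$.

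For~(iii), note that the derivative of $\exp_{x(s)}(-p(s))$ at $s=0$ is a linear function of $(x'(0),p'(0))$. If $x'(0)=0$, it equals $\D\exp_x(-p)[-p'(0)]$. For $x(s)=\gamma(s)$ and $p(s)=-\gamma'(s)$ we have $x'(0)=-p$, $p'(0)=0$, and $\exp_{x(s)}(-p(s))=\gamma(1+s)$, whose derivative is $\D\exp_x(-p)[-p]$. The claim follows by linearity.
\end{proof}

It is essential in~(iii) that the base point moves in the direction of the step. The curvature then enters only through the norm of $\D\exp$. This leads to the following estimate, which is valid on every manifold.

\begin{theorem}\label{thm: GD}
Let $x\in S$, $\sigma\ge1$, and
\[
 0<h\le\bar h=\frac{2}{2\mu+\sigma(L-\mu)}.
\]
Suppose that $\|\D\exp_y(-h\nabla f(y))\|\le\sigma$ for all $y\in S$ with $\|\nabla f(y)\|\le\|\nabla f(x)\|$. Then the step~\eqref{eq: GD} satisfies
\[
 F(x^+)\le(1-h\mu)^2F(x).
\]
For $h=\bar h$ this is~\eqref{eq: optimal} with $\kappa$ replaced by $1+\sigma(\kappa-1)$.
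\end{theorem}

\begin{proof}
Since $h<2/L$, the map $T(y)=\exp_y(-h\nabla f(y))$ is defined on $S$ by Lemma~\ref{lem: step}, and it fixes $x^*$. Let $y(t)$ be the gradient flow starting at $x\ne x^*$. At a fixed time $t$, write $g=\nabla f(y)$ and $H=\nabla^2f(y)$, and apply Lemma~\ref{lem: step} at $y$ with $p=hg$. Since $y'=-g$ and $p'=-hHg$, parts~(iii) and~(ii) give
\begin{equation}\label{eq: flow derivative}
 -\frac{d}{dt}F(T(y))=\ip{z}{g-hHg}\le N(g-h\bar Hg)\,N(g-hHg),
\end{equation}
where $N(\xi)^2=\|\xi^\parallel\|^2+\sigma\|\xi^\perp\|^2$.

Both arguments of $N$ have the form $(1-hm)g+\xi$ with $\|\xi\|\le h\delta\|g\|$. Writing $\xi^\parallel=rh\delta g$ with $r\in[-1,1]$, we get
\[
 N\bigl((1-hm)g+\xi\bigr)^2\le\bigl[(1-hm+rh\delta)^2+\sigma h^2\delta^2(1-r^2)\bigr]\|g\|^2 .
\]
The bracket is concave in $r$. Its derivative at $r=1$ is $2h\delta(1-h\mu-\sigma h\delta)$, which is nonnegative because $h\le\bar h$. Its maximum on $[-1,1]$ is therefore the value $(1-h\mu)^2$ at $r=1$. Thus
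\[
 -\frac{d}{dt}F(T(y))\le(1-h\mu)^2\|g\|^2=-(1-h\mu)^2\frac{d}{dt}F(y).
\]
It remains to integrate over $0\le t<\infty$ and to use $y(t)\to x^*$.
\end{proof}

In Euclidean space, \eqref{eq: flow derivative} is just the chain rule followed by the Cauchy--Schwarz inequality. One factor $\rho$ in~\eqref{eq: optimal} is the contraction of the gradient, and the other is the bound on $I-h\nabla^2f$.

We can take $\sigma=1$ in Theorem~\ref{thm: GD} under the condition
\begin{equation}\label{eq: E}
 \|\D\exp_x(v)\|\le1\quad\text{whenever $\exp_x(tv)\in S$ for all $0\le t\le1$.}
\end{equation}
The Rauch comparison theorem~\cite[Chapter~10]{doCarmo1992} gives $\|\D\exp_x(v)\|\le\sinh(\ell)/\ell$ with $\ell=\sqrt K\|v\|$, provided that the geodesic has no conjugate points and the sectional curvature along it is at least $-K\le0$. For $K=0$ the bound is $1$, so~\eqref{eq: E} holds. This proves that (a) implies (b) in Theorem~\ref{thm: main}. For $K>0$ one can use $\ell=\sqrt K\|\nabla f(x)\|/m$, so that $\sigma=1+O(K\|\nabla f(x)\|^2/L^2)$ near $x^*$. This is a nonasymptotic form of Luenberger's rate.

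\begin{remark}\label{rem: examples}
The bound $\|\D\exp\|\le1$ holds along all geodesics in open subsets of $\R^n$. It also holds in compact Lie groups with a bi-invariant metric, where $\D\exp(v)$ is, up to a translation, the average of the isometries $e^{-t\operatorname{ad}v}$, $0\le t\le1$. The bound passes to quotients by free isometric actions of compact groups, because the exponential map of the quotient is the composition of the horizontal lift, the exponential map of the total space, and the projection. Hence~\eqref{eq: E} holds for every $S$ on spheres, Grassmann manifolds, Stiefel manifolds with the canonical metric, and positive semidefinite matrices of fixed rank with the Bures--Wasserstein metric.
\end{remark}

\section{Inexact gradient method}\label{sec: inexact}

We turn to the update
\begin{equation}\label{eq: inexact}
 x^+=\exp_x(-hd),\qquad\|d-\nabla f(x)\|\le\varepsilon\|\nabla f(x)\|,
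\end{equation}
with $\varepsilon\in[0,1)$. The expected rate is the square of
\begin{equation}\label{eq: q}
 q=\max\{1-h\mu(1-\varepsilon),\ hL(1+\varepsilon)-1\}\ge0 .
\end{equation}
Since $d$ is given at one point only, there is no flow to integrate along. We therefore look at the worst pair $(x,d)$. Its optimality conditions single out a second vector, denoted by $e$ in the following lemma.

\begin{lemma}\label{lem: algebra}
Let $g\ne0$ and $\|w\|=1$, and put $d=g+\varepsilon\|g\|w$ and $e=\|g\|w+\varepsilon g$. Then $\|e\|=\|d\|$ and
\[
 B:=-\ip eg+hm\ip ed+h\delta\|d\|^2\le q\ip gd .
\]
\end{lemma}

\begin{proof}
By homogeneity let $\|g\|=1$. With $t=\ip gw\in[-1,1]$ we have $\|e\|^2=\|d\|^2=1+\varepsilon^2+2\varepsilon t$ and
\[
 \ip eg=t+\varepsilon,\qquad\ip ed=(1+\varepsilon^2)t+2\varepsilon,\qquad\ip gd=1+\varepsilon t .
\]
Both sides of the asserted inequality are affine in $t$, so it suffices to check $t=\pm1$. For $t=1$ we find $B=(1+\varepsilon)(hL(1+\varepsilon)-1)$, and for $t=-1$ we find $B=(1-\varepsilon)(1-h\mu(1-\varepsilon))$.
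\end{proof}

\begin{theorem}\label{thm: inexact}
Let~\eqref{eq: E} hold, and let $0<h<2/(L(1+\varepsilon))$. For every $x\in S$, the point $x^+$ in~\eqref{eq: inexact} is defined, lies in $S$, and satisfies
\[
 F(x^+)\le q^2F(x)
\]
with $q$ from~\eqref{eq: q}. For $h=2/(L(1+\varepsilon)+\mu(1-\varepsilon))$ this becomes
\[
 F(x^+)\le\left(\frac{\kappa_\varepsilon-1}{\kappa_\varepsilon+1}\right)^2F(x),\qquad\kappa_\varepsilon=\kappa\,\frac{1+\varepsilon}{1-\varepsilon}.
\]
\end{theorem}

\begin{proof}
Write $g=\nabla f(x)$ and $d=g+\varepsilon\|g\|w$ with $\|w\|\le1$. The error bound in~\eqref{eq: inexact} implies $(1-\varepsilon)\|g\|^2\le\ip gd\le(1+\varepsilon)\|g\|^2$, and also
\[
 \|d\|^2\le2\ip gd-(1-\varepsilon^2)\|g\|^2\le(1+\varepsilon)\ip gd .
\]
Hence $p=hd$ satisfies~\eqref{eq: descent} unless $x=x^*$, in which case $x^+=x^*$.

Fix $\beta>q^2$ and consider the continuous function
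\[
 \Psi(x,w)=F(x^+)-\beta F(x)
\]
on the compact set of all $x\in S$ and $w\in T_xM$ with $\|w\|\le1$. It suffices to show $\Psi\le0$. Suppose that $\Psi$ has a positive maximum at $(x,w)$. Then $x\ne x^*$, so $\ip gd>0$. We move $x$ along $x(s)=\exp_x(-sd)$, which lies in $S$ for small $s\ge0$, and transport $w$ in parallel. Let $x^+(s)$ be the resulting next iterate. We claim that
\begin{equation}\label{eq: claim}
 -\frac{d}{ds}F(x^+(s))\Big|_{s=0}\le q^2\ip gd .
\end{equation}
The derivative of $\Psi$ is then at least $(\beta-q^2)\ip gd>0$, which contradicts maximality.

To prove~\eqref{eq: claim}, let $H=\nabla^2f(x)$ and take $z$, $\bar g$, and $\bar H$ from Lemma~\ref{lem: step}. The covariant derivative of the gradient along $x(s)$ is $-Hd$, so part~(iii) of that lemma gives
\begin{equation}\label{eq: variation}
 -\frac{d}{ds}F(x^+(s))\Big|_{s=0}=\Bigl\langle z,\ d-hHd-h\varepsilon\frac{\ip{g}{Hd}}{\|g\|}\,w\Bigr\rangle .
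\end{equation}
If $z=0$, we are done. Otherwise we may assume that
\[
 w=-z/\|z\|.
\]
Indeed, the gradient of $\Psi$ with respect to $w$ is $-h\varepsilon\|g\|z$, so for $\varepsilon>0$ this is the optimality condition on the unit ball. For $\varepsilon=0$, neither $\Psi$ nor $z$ depends on $w$, and we are free to make this choice. Let $e$ and $B$ be as in Lemma~\ref{lem: algebra}. Using $\|g\|\ip wd=\ip eg$ and $\|H-mI\|\le\delta$, we obtain from~\eqref{eq: variation}
\[
 -\frac{d}{ds}F(x^+(s))\Big|_{s=0}=\frac{\|z\|}{\|g\|}\bigl(-\ip eg+h\ip{e}{Hd}\bigr)\le\frac{\|z\|}{\|g\|}B\le\frac{\|z\|}{\|g\|}\,q\ip gd .
\]

It remains to show $\|z\|\le q\|g\|$. From $d^\perp=0$ we get $g^\perp=-\varepsilon\|g\|w^\perp$ and $e^\perp=(1-\varepsilon^2)\|g\|w^\perp$. These vectors point in opposite directions, that is, $\|e^\perp\|\|g^\perp\|=-\ip{e^\perp}{g^\perp}$. By Lemma~\ref{lem: step}(i), $\bar g=g-hmd-h\xi$ with $\|\xi\|\le\delta\|d\|$. Now Lemma~\ref{lem: step}(ii) and~\eqref{eq: E} yield
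\begin{align*}
 -\ip ez&\le-\ip{e^\parallel}{\bar g^\parallel}+\|e^\perp\|\|\bar g^\perp\|\\
 &\le-\ip{e^\parallel}{g^\parallel}+\|e^\perp\|\|g^\perp\|+hm\ip ed+h\bigl(\|e^\parallel\|\|\xi^\parallel\|+\|e^\perp\|\|\xi^\perp\|\bigr)\\
 &\le-\ip eg+hm\ip ed+h\|e\|\|\xi\|\le B\le q\ip gd .
\end{align*}
The left side equals $\|z\|\ip ew=\|z\|\ip gd/\|g\|$. Hence $\|z\|\le q\|g\|$, and~\eqref{eq: claim} follows.
\end{proof}

For functions on all of $\R^n$, this rate is known from~\cite[Theorem~4.2]{UV2022} and, for small $\varepsilon$, from~\cite[Theorem~5.3]{deKlerk2020}.

\begin{remark}
Theorem~\ref{thm: inexact} supplies the estimate on convex domains that is missing in~\cite{deKlerk2020}, and second derivatives are not needed for this. Let $f$ be $L$-smooth and $\mu$-strongly convex on an open convex set in $\R^n$, and let $S=\{f\le f(x)\}$ be compact. Choose a convex open neighborhood $U$ of $S$ with compact closure in the domain. Mollifications of $f$ satisfy the Hessian bounds on $U$ and converge to $f$ in $C^1(\overline U)$. Since $f>f(x)$ on $\partial U$, their sublevel sets through $x$ are eventually compact in $U$. The estimate follows in the limit.
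\end{remark}

\section{Variable metric and gradient related methods}\label{sec: general}

In~\cite{UV2022} the inexact gradient method is reduced to the variable metric method. We can now go in the opposite direction. Let $g=\nabla f(x)\ne0$ and $x^+=\exp_x(-p)$. With $a=h(1-\varepsilon)$ and $b=h(1+\varepsilon)$, Theorem~\ref{thm: inexact} says that under~\eqref{eq: E}, for all $0<a\le b<2/L$,
\begin{equation}\label{eq: ball}
 \ip{p-ag}{p-bg}\le0\quad\Longrightarrow\quad F(x^+)\le\max\{1-\mu a,\,Lb-1\}^2F(x).
\end{equation}

If $A$ is self-adjoint with spectrum in $[\lambda,\Lambda]\subset(0,\infty)$, then $p=hA^{-1}g$ satisfies the hypothesis with $a=h/\Lambda$ and $b=h/\lambda$. The step size $h=2/(L/\lambda+\mu/\Lambda)$ therefore gives~\eqref{eq: optimal} with $\kappa$ replaced by $\kappa\Lambda/\lambda$. If a direction $d$ makes an angle $\theta<\pi/2$ with $g$, then the orthogonal projection of $g$ onto $\R d$ has relative error $\sin\theta$. A suitable step along $-d$, and hence also exact line search, gives~\eqref{eq: optimal} with $\kappa$ replaced by $\kappa(1+\sin\theta)/(1-\sin\theta)$. These are the Euclidean rates of~\cite[Theorems~2.1 and~3.2]{UV2022} and~\cite[Theorem~5.1]{deKlerk2017}.

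More generally, \eqref{eq: ball} determines the worst case of every step. Only steps satisfying~\eqref{eq: descent} are of interest, since any other step fails to decrease a quadratic function with Hessian $LI$.

\begin{theorem}\label{thm: every step}
Let~\eqref{eq: E} hold, let $x\in S$, and let $p$ satisfy~\eqref{eq: descent}. Let $\theta$ be the angle between $p$ and $g$, put $t=\|p\|/\|g\|$, and define
\[
 q(t,\theta)=\frac{L-\mu}{2}\,t\cos\theta+\sqrt{\Bigl(1-\frac{L+\mu}{2}\,t\cos\theta\Bigr)^2+\mu L\,t^2\sin^2\theta}\,.
\]
Then $q(t,\theta)<1$ and
\[
 F(\exp_x(-p))\le q(t,\theta)^2F(x).
\]
For all such $g$ and $p$, equality is attained by a quadratic function on $\R^n$.
\end{theorem}

\begin{proof}
With $s=t\cos\theta$, the number $q=q(t,\theta)$ is the larger root of
\[
 \chi(r)=\frac{\ip{\mu p-(1-r)g}{Lp-(1+r)g}}{\|g\|^2}=\mu L\,t^2\sin^2\theta-\bigl(r-(1-\mu s)\bigr)\bigl(r-(Ls-1)\bigr).
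\]
By~\eqref{eq: descent} we have $\chi(1)<0$ and $s<2/L$. The maximum of $\chi$ is at $\delta s<1$, so $q<1$. Moreover, $q\ge\max\{1-\mu s,Ls-1\}$. Thus $a=(1-q)/\mu$ and $b=(1+q)/L$ satisfy $0<a\le s\le b<2/L$, and $\chi(q)=0$ means that $\ip{p-ag}{p-bg}=0$. The estimate follows from~\eqref{eq: ball}.

If $a<b$, the vectors $g_1=(bg-p)/(b-a)$ and $g_2=(p-ag)/(b-a)$ are orthogonal, and we have $g=g_1+g_2$ and $p=ag_1+bg_2$. If $a=b$, the same holds with $g_1=g$ and $g_2=0$. Choose a symmetric $H$ with spectrum in $[\mu,L]$ such that $Hg_1=\mu g_1$ and $Hg_2=Lg_2$. The function $f(x)=\frac12\ip{x}{Hx}$ has gradient $g$ at $x=g_1/\mu+g_2/L$, and $x-p=q\,(g_1/\mu-g_2/L)$. Hence $f(x-p)=q^2f(x)$.
\end{proof}

The factor cannot be improved on any given manifold either. It is approached by the same quadratic functions, with eigenvalues moved slightly into $(\mu,L)$, in normal coordinates on shrinking neighborhoods of a point.

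\begin{remark}
Suppose that $p=hd$, where one only knows that $\theta\le\theta'<\pi/2$ and $c_1\|g\|\le\|d\|\le c_2\|g\|$ with $0<c_1<c_2$. Define $0<a_0<b_0$ by $a_0b_0=c_1c_2$ and $a_0+b_0=(c_1+c_2)/\cos\theta'$. Then
\[
 \ip{d-a_0g}{d-b_0g}\le(\|d\|-c_1\|g\|)(\|d\|-c_2\|g\|)\le0,
\]
so $h=2/(\mu a_0+Lb_0)$ gives~\eqref{eq: optimal} with $\kappa$ replaced by $\kappa b_0/a_0$. This is the best possible fixed step size. Indeed, the quadratic functions above attain the rate for $\theta=\theta'$ at both $t=hc_1$ and $t=hc_2$, and $q(t,\theta')$ is convex in $t$. For $\theta'>0$, the ratio $b_0/a_0$ is strictly smaller than the factor $\frac{c_2}{c_1}\frac{1+\sin\theta'}{1-\sin\theta'}$ in~\cite[Theorem~3.4]{UV2022}.
\end{remark}

\section{Negative curvature}\label{sec: negative}

Both counterexamples in this section are perturbations of the Euclidean worst case. We use coordinates $(u,v,y)\in\R\times\R\times\R^{n-2}$ and fix
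\[
 Q=\tfrac12\bigl(\mu u^2+Lv^2+m\|y\|^2\bigr),\qquad x_0=(u_0,v_0,0)=\Bigl(\frac1\mu,\frac1L,0\Bigr),\qquad h=\frac{2}{L+\mu}.
\]
Note that $h=(1-\rho)u_0=(1+\rho)v_0$. In the Euclidean metric, exact line search for $Q$ follows the segment
\begin{equation}\label{eq: segment}
 s\mapsto(u_0-s,\,v_0-s,\,0),\qquad0\le s\le h,
\end{equation}
to the point $x_1=\rho\,(u_0,-v_0,0)$, where $Q(x_1)=\rho^2Q(x_0)$ and $\nabla Q(x_1)=\rho\,(1,-1,0)$. Subscripts $u$ and $v$ will denote partial derivatives.

\begin{lemma}\label{lem: perturbation}
In a neighborhood of the segment~\eqref{eq: segment}, consider smooth metrics with coefficient matrices $I+\tau W+o(\tau)$ and smooth functions $f_\tau=Q+\tau\varphi+o(\tau)$, where the expansions hold in $C^2$ as $\tau\downarrow0$. Suppose that $W_{11}=2\alpha$ and $W_{12}=W_{22}=0$ on the plane $y=0$. Then the gradient step from $x_0$ with exact line search satisfies
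\[
 f_\tau(x^+)-\rho^2f_\tau(x_0)=\tau\,\bigl(E(\varphi)+\rho J(\alpha)\bigr)+o(\tau),
\]
where, with the integral taken along~\eqref{eq: segment},
\begin{align*}
 E(\varphi)&=\varphi(x_1)-\rho^2\varphi(x_0)-\rho h\,\bigl(\varphi_u(x_0)-\varphi_v(x_0)\bigr),\\
 J(\alpha)&=\int_0^h\bigl(2\alpha+(h-s)(\alpha_u-\alpha_v)\bigr)\,ds .
\end{align*}
\end{lemma}

\begin{proof}
The geodesic $\gamma(s)=\exp_{x_0}(-s\nabla f_\tau(x_0))$ solves Hamilton's equations for the Hamiltonian $\frac12\pi^{\mathsf T}(I-\tau W+o(\tau))\pi$, with initial momentum $\pi(0)=-df_\tau(x_0)$. By Gronwall's inequality, position and momentum differ by $O(\tau)$ from~\eqref{eq: segment} and $-(1,1,0)$, respectively. Up to $o(\tau)$, the equations for the first two coordinates therefore read
\[
 u'=\pi_1+2\tau\alpha,\qquad v'=\pi_2,\qquad\pi_1'=\tau\alpha_u,\qquad\pi_2'=\tau\alpha_v,
\]
with $\alpha$ and its derivatives evaluated along~\eqref{eq: segment}. Integration shows that
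\[
 u(h)-v(h)=u_0-v_0+\tau\bigl(J(\alpha)-h\varphi_u(x_0)+h\varphi_v(x_0)\bigr)+o(\tau).
\]
Since $\gamma(h)=x_1+O(\tau)$ and $\nabla Q(x_1)=\rho\,(1,-1,0)$, this proves the formula with $\gamma(h)$ in place of $x^+$. Finally, the second derivative of $f_\tau\circ\gamma$ is bounded below by a positive constant on a neighborhood of $[0,h]$, and its first derivative at $h$ is $O(\tau)$. Exact line search thus lowers the value only by $O(\tau^2)$.
\end{proof}

The following result completes the proof of Theorem~\ref{thm: main}.

\begin{theorem}\label{thm: converse}
Suppose that some sectional curvature at a point $o\in M$ is negative. Then every neighborhood of $o$ contains a set $S$ without conjugate points that belongs to an admissible pair $(f,S)$, with $f$ smooth, such that exact line search violates~\eqref{eq: optimal} at some $x\in S$.
\end{theorem}

\begin{proof}
Let $e_1,\dots,e_n$ be an orthonormal basis at $o$ such that the plane of $e_1,e_2$ has curvature $-k<0$. Transport it in parallel along $\gamma(u)=\exp_o(ue_1)$, and introduce the Fermi coordinates $(u,v,y)\mapsto\exp_{\gamma(u)}\bigl(ve_2+\sum_jy_je_{j+2}\bigr)$. At the origin, the coefficient matrix of the metric is $I$ and its first derivatives vanish. On the plane $y=0$, its $(1,2)$ and $(2,2)$ entries are $0$ and $1$ by the Gauss lemma. By the Jacobi equation, the $(1,1)$ entry there is $1+kv^2$ up to terms of third order.

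We magnify both the coordinates and all lengths by $\tau^{-1/2}$. If function values are multiplied by $\tau^{-1}$, this affects neither the eigenvalues of Hessians nor the gradient method. Fix a closed coordinate ball $\mathcal B$ that contains $\{Q\le2Q(x_0)\}$. On $\mathcal B$ the new metric has the form required in Lemma~\ref{lem: perturbation}, with $\alpha=kv^2/2$. Since $h-s=v+\rho v_0$ on~\eqref{eq: segment},
\begin{equation}\label{eq: J constant}
 \rho J(\alpha)=-k\rho^2v_0\int_{-\rho v_0}^{v_0}v\,dv=-\frac{k\rho^2(1-\rho^2)}{2L^3}.
\end{equation}

Let $f_\tau=Q+\tau\varphi$. As $\mu$ and $L$ are simple eigenvalues of the Euclidean Hessian of $Q$, the extreme eigenvalues of the Riemannian Hessian of $f_\tau$ are, uniformly on $\mathcal B$,
\begin{equation}\label{eq: eigenvalues}
 \mu+\tau(\varphi_{uu}+R_1)+o(\tau)\qquad\text{and}\qquad L+\tau(\varphi_{vv}+R_2)+o(\tau),
\end{equation}
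with continuous functions $R_1,R_2$ that do not depend on $\varphi$. On the plane $y=0$, the Christoffel symbols that matter are $\Gamma_{11}^2=-\tau kv$ and $\Gamma_{11}^1=\Gamma_{22}^1=\Gamma_{22}^2=0$, up to $o(\tau)$. The first eigenvalue is then $(\mu+\tau\varphi_{uu}+\tau kLv^2)/(1+\tau kv^2)+o(\tau)$. On this plane we therefore have
\[
 R_1=cv^2,\qquad R_2=0,\qquad\text{where } c=k(L-\mu)>0 .
\]
Negative curvature thus leaves room in the lower Hessian bound. We use it to outweigh~\eqref{eq: J constant}.

Let $\psi$ be the convolution of $\max\{0,2v_0v-v_0^2\}$ with a sufficiently narrow even mollifier. Then $\psi$ is smooth and convex, $\psi(v)\le v^2$ for all $v$, $\psi=0$ for $v\le v_0/4$, $\psi(v_0)=v_0^2$, and $\psi'(v_0)=2v_0$. The function
\[
 \varphi^0=-\frac c2\Bigl(u-u_0+\frac h2\Bigr)^2\psi(v)
\]
satisfies $\varphi^0_{uu}+cv^2\ge0$ and $\varphi^0_{vv}\le0$. It vanishes at $x_1$, and using $ch=2k\rho$ and $h=(1+\rho)v_0$ we get
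\[
 E(\varphi^0)=\rho\,ch^2v_0^2\Bigl(\frac\rho8+\frac12-\frac{1+\rho}{4}\Bigr)=\frac{k\rho^2(1+\rho)(2-\rho)}{4L^3}.
\]
Together with~\eqref{eq: J constant}, this gives
\[
 E(\varphi^0)+\rho J(\alpha)=\frac{k\rho^3(1+\rho)}{4L^3}>0 .
\]

Now put $\varphi=\varphi^0+(\eta+C\|y\|^2)(u^2-v^2)$. The value $E(\varphi)$ does not depend on $C$, and we choose $\eta>0$ so small that $E(\varphi)+\rho J(\alpha)>0$. The strict inequalities $\varphi_{uu}+R_1>0>\varphi_{vv}+R_2$ hold for $y=0$. By compactness they hold on all of $\mathcal B$ once $C$ is large enough. For small $\tau$, the Hessian of $f_\tau$ then has its spectrum in $[\mu,L]$ on $\mathcal B$, by~\eqref{eq: eigenvalues}.

For small $\tau$, the set $S=\{f_\tau\le f_\tau(x_0)\}$ is compact in the interior of $\mathcal B$ and convex in the coordinates, so $(f_\tau,S)$ is admissible. Geodesics in $S$ have uniformly bounded length by strong convexity, and the curvature is $O(\tau)$, so $S$ has no conjugate points. The origin is critical, so the minimal value is $f_\tau(0)=0$. Lemma~\ref{lem: perturbation} now gives $F(x^+)>\rho^2F(x_0)$.
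\end{proof}

One might expect that such a loss is recovered in later steps. For the fixed step size $h=2/(L+\mu)$ this is true on every manifold, by the usual argument with gradient norms. Lemma~\ref{lem: step}(i) gives $\|\nabla f(x^+)\|\le\rho\|\nabla f(x)\|$. We also have $2\mu F\le\|\nabla f\|^2\le2LF$ on $S$, by Lemma~\ref{lem: flow} and a step of size $1/L$. The iterates therefore satisfy
\begin{equation}\label{eq: R-linear}
 F(x^{(N)})\le\kappa\,\rho^{2N}F(x^{(0)}).
\end{equation}
For exact line search, however, no bound of this form exists. To show this we need a surface on which the same situation repeats at every scale.

Fix a smooth function $r\colon\R\to(0,\infty)$ with $r(u)=u^2$ for $|u|\ge1$ and $0\le ur'(u)\le2u^2$ for all $u$. For $\tau,\eta>0$, define $G=G(u,v)\ge1$ by
\begin{equation}\label{eq: G}
 P(u,G):=u^2\Bigl(G-\frac1G\Bigr)^2+4\tau\eta\,r(u)\,(G^2-1)=4\tau^2v^2 .
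\end{equation}

\begin{lemma}\label{lem: surface}
The metric $G^2du^2+dv^2$ on $\R^2$ is smooth and complete and has negative curvature. Let $C=4L^2/\delta$, $\mu'=\mu+C\tau^2$, and $L'=L-C\tau^2$. For fixed $\eta$ and sufficiently small $\tau$, the function
\[
 f_\tau=\tfrac12\bigl(\mu'u^2+L'v^2\bigr)
\]
satisfies $\mu I\preceq\nabla^2f_\tau\preceq LI$ everywhere in this metric.
\end{lemma}

\begin{proof}
Put $Y=G^{-2}\in(0,1]$, $b=u^2$, $a=b+4\tau\eta r(u)$, and $\Delta=a-bY^2$. Then
\[
 P=G^2(1-Y)(a-bY),\qquad P_G=2G\Delta,\qquad0\le b(1-Y)<a-bY\le\Delta .
\]
In particular, $P(u,\cdot)$ increases from $0$ to $\infty$ on $[1,\infty)$ with positive derivative. Hence $G$ is well defined and smooth. The metric is complete because $G\ge1$. Its curvature is $-G_{vv}/G$, and differentiating~\eqref{eq: G} twice gives $G_{vv}=8\tau^2(P_G^2-2PP_{GG})/P_G^3$, where
\[
 \tfrac14\bigl(P_G^2-2PP_{GG}\bigr)=a(a+b)-6abY+3b(a+b)Y^2-2b^2Y^3 .
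\]
As a function of $Y$, the right side has derivative $-6b(1-Y)(a-bY)\le0$ and takes the value $(a-b)^2>0$ at $Y=1$. The curvature is therefore negative.

In the orthonormal frame $G^{-1}\partial_u,\partial_v$, the Hessian of $f_\tau$ has the entries
\[
 H_{11}=\mu'Y\Bigl(1-\frac{uG_u}{G}\Bigr)+L'\,\frac{vG_v}{G},\qquad H_{12}=-\mu'Y\,uG_v,\qquad H_{22}=L'.
\]
From~\eqref{eq: G} we compute
\begin{gather*}
 \omega:=\frac{vG_v}{G}=\frac{(1-Y)(a-bY)}{\Delta}\in[0,1-Y],\qquad
 (uG_v)^2=4\tau^2\,\frac{b(1-Y)(a-bY)}{\Delta^2}\le4\tau^2,\\
 -\frac{uG_u}{G}=\frac{b(1-Y)^2}{\Delta}+\zeta,\qquad\zeta=\frac{2\tau\eta\,ur'(u)(1-Y)}{\Delta}\in[0,4\tau\eta].
\end{gather*}
Since $Y\bigl(1+b(1-Y)^2/\Delta\bigr)=1-\omega$, it follows that $H_{11}=\mu'+(L'-\mu')\omega+\mu'Y\zeta$. If $\tau$ is so small that $L'-\mu'-4\tau\eta\mu'\ge\delta$, we obtain
\[
 \mu'\le H_{11}\le L'-\delta Y,\qquad|H_{12}|\le2\tau LY .
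\]
The mixed term $|2H_{12}\xi_1\xi_2|$ of the quadratic form is thus at most $\delta Y\xi_1^2+C\tau^2\xi_2^2$, which gives the upper bound $L$. It is also at most $C\tau^2\xi_1^2+\delta\xi_2^2$, which gives the lower bound $\mu$.
\end{proof}

\begin{theorem}\label{thm: persistent}
For any $0<\mu<L$ there are a complete, simply connected surface of negative curvature, a smooth function $f$ on it with $\mu I\preceq\nabla^2f\preceq LI$ everywhere, and a number $\tilde\rho>\rho$ with the following property. For every $N$ there is a starting point $x^{(0)}\ne x^*$ from which the gradient method with exact line search satisfies
\[
 F(x^{(j)})=\tilde\rho^{\,2j}F(x^{(0)}),\qquad j=0,\dots,N .
\]
\end{theorem}

\begin{proof}
We use the surface and the function from Lemma~\ref{lem: surface}, so that $F=f_\tau$. For $u\ge1$, the coefficient $G$ depends only on $t=v/u$. With $G=1+\tau A$, equation~\eqref{eq: G} becomes
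\[
 A^2(1+1/G)^2+4\eta A(1+G)=4t^2 .
\]
By the implicit function theorem, $A$ is a smooth function of $(\tau,t)$ for $\tau$ near $0$ and bounded $t$, and at $\tau=0$ it equals $\alpha=\sqrt{t^2+\eta^2}-\eta$. We first work with the metric obtained by using this function of $v/u$ on the whole half-plane $u>0$. Lemma~\ref{lem: perturbation} applies to it with $\varphi=0$.

We claim that $J(\alpha)>0$ for small $\eta$. Along~\eqref{eq: segment} we have $\frac{d}{ds}\alpha=-\alpha_u-\alpha_v$, so integration by parts gives
\[
 J(\alpha)=\int_0^h\bigl(3\alpha+2(h-s)\alpha_u\bigr)\,ds-h\,\alpha(x_0).
\]
As $\eta\to0$, we have $\alpha\to|v|/u$ and $\alpha_u\to-|v|/u^2$ boundedly on the segment. Put $u_1=\rho u_0$ and $\bar u=u_0-v_0$. Then $v=u-\bar u$ and $h-s=u-u_1$ on the segment, and $2u_1=(1+\rho)\bar u$. Hence
\[
 \lim_{\eta\to0}J(\alpha)=\int_{u_1}^{u_0}\Bigl|1-\frac{\bar u}{u}\Bigr|\Bigl(1+\frac{2u_1}{u}\Bigr)du-(u_0-u_1)\Bigl(1-\frac{\bar u}{u_0}\Bigr).
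\]
Without the absolute value, the integrand has the primitive $u+\rho\bar u\ln u+2u_1\bar u/u$. If we split the integral at $\bar u\in(u_1,u_0)$, the terms without a logarithm add up to $(1+\rho)\bar u-2u_1=0$. What remains is
\[
 \lim_{\eta\to0}J(\alpha)=\rho\bar u\ln\frac{u_0u_1}{\bar u^2}=\rho\bar u\ln\frac{L^2}{L^2-\mu^2}>0 .
\]
We fix $\eta$ such that $J(\alpha)>0$.

A dilation of the half-plane multiplies the metric and $f_\tau$ by the same constant, and the reflection $v\mapsto-v$ preserves both. Exact line search commutes with these maps. For a step from $x=(u,v)$ to $x^+=(u^+,v^+)$, the quantities
\[
 \Theta(\tau,t)=-\frac{v^+}{u^+},\qquad R(\tau,t)=\frac{f_\tau(x^+)}{f_\tau(x)}
\]
therefore depend only on $\tau$ and $t=v/u$. They are smooth near $(0,t_0)$, where $t_0=v_0/u_0$, because the minimum along the geodesic is nondegenerate. For $\tau=0$, the orthogonality of consecutive gradients gives $\Theta(0,t)=t_0^2/t$. Since $\partial_t\Theta(0,t_0)=-1\ne1$, the implicit function theorem provides $t_\tau=t_0+O(\tau)$ with $\Theta(\tau,t_\tau)=t_\tau$. Moreover, $R(0,\cdot)$ attains its maximum $\rho^2$ at $t_0$, so $\partial_tR(0,t_0)=0$. By Lemma~\ref{lem: perturbation},
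\[
 R(\tau,t_\tau)=\rho^2+\tau\,\frac{\rho J(\alpha)}{Q(x_0)}+o(\tau).
\]
We fix a small $\tau>0$ for which Lemma~\ref{lem: surface} applies and $\tilde\rho:=R(\tau,t_\tau)^{1/2}>\rho$.

A point $(u,\pm t_\tau u)$ is now mapped to $\tilde\rho\,(u,\mp t_\tau u)$. All steps follow dilated and possibly reflected copies of one compact arc in the half-plane $u>0$. If $x^{(0)}=(u,t_\tau u)$ with $u$ large enough, the first $N$ arcs lie in the region $u>1$, where the two metrics coincide.
\end{proof}

By~\eqref{eq: R-linear}, the error of exact line search after $N$ steps on this problem is at least $\kappa^{-1}(\tilde\rho/\rho)^{2N}$ times that of the fixed step size from the same starting point. The starting point must depend on $N$, since the asymptotic rate is at most $\rho^2$ by Theorem~\ref{thm: GD}.

\section{Conclusions}

The estimate~\eqref{eq: optimal} needs neither a linear space nor a globally defined function. It follows from Hessian bounds on a sublevel set as soon as the exponential map does not expand, and then every descent step has the same worst case as for quadratic functions. A single negative sectional curvature destroys the estimate, and for exact line search the loss can persist. We have not determined the exact worst-case factor in negative curvature. We also do not know whether the restriction on conjugate points can be removed on every manifold of nonnegative curvature.

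\end{document}
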